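# MINIMIZING A DOUBLING NONDECREASING SUPERMODULAR SET FUNCTION: A POLYNOMIAL TIME ALGORITHM AND THE OPTIMAL EXPONENT OF ITS PERFORMANCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be nonnegative, nondecreasing and supermodular, with $f(X\cup Y)\le\lambda(f(X)+f(Y))$ for all $X,Y$. We give a deterministic polynomial time algorithm that minimizes $f$ over the bases of a matroid within a factor $\lambda^{(\kappa+o(1))\ln\lambda}$ as $\lambda\to\infty$, where $\kappa\approx0.997$ is an explicit integral. No bound on the steepness is needed. The constant $\kappa$ is optimal for algorithms making polynomially many value queries, even under a cardinality constraint. For rational-valued classes closed under sums and substitutions, and unless P = NP, a constant guarantee is attainable exactly when $\lambda$ is bounded.

**AMS Subject Classification:** 90C27, 68W25, 68Q17

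**Key Words:** supermodular set function, local search, matroid, doubling constant, performance guarantee

## 1. Introduction and Concepts

Let $I$ be a set of $n$ elements. A function $f:2^I\to\mathbb R$ is *supermodular* if
$$f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq I).$$
We call it a *cost function* if it is also nonnegative and nondecreasing. We study the problem
$$\min\{f(X):X\subseteq I,\ |X|=p\}\tag{1}$$
and its extension to a matroid $M$ of rank $p\ge1$ on $I$,
$$\min\{f(X):X\text{ is a base of }M\}.\tag{2}$$
The function is given by a value oracle and the matroid by an independence oracle. An algorithm has *guarantee* $\rho$ if its solution costs at most $\rho$ times the optimum.

Problem (1) contains the $p$-median problem after complementation, and also the independent set problem, so a guarantee requires an assumption on $f$. The usual one bounds the *steepness* $\theta$, the least number in $[0,1]$ such that
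$$f(\{x\})-f(\emptyset)\ge(1-\theta)\bigl(f(I)-f(I\setminus\{x\})\bigr)\qquad(x\in I).$$
Il'ev [7] and Il'ev and Linker [8] analysed greedy algorithms under this assumption. Zhe, Zhang, Wang and He [18] showed that swap local search approaches the guarantee $1+\theta/(1-\theta)^2$. Sviridenko, Vondrák and Ward [15], working with the complementary problem, found the optimal dependence $1+\theta/(e(1-\theta))$.

These bounds grow with $n$ even for $f(X)=|X|^2$, where $\theta=1-1/(2n-1)$. They therefore leave open which cost functions admit a constant guarantee. We answer this question with a weaker condition. For $\lambda\ge1$, call $f$ *$\lambda$-doubling* if
$$f(X\cup Y)\le\lambda\bigl(f(X)+f(Y)\bigr)\qquad(X,Y\subseteq I).\tag{3}$$
By monotonicity, it suffices to check disjoint sets.

Steepness $\theta<1$ implies (3) with $\lambda=1/(1-\theta)$. Sums of $q$-th powers of nonnegative linear functions, $q\ge1$, satisfy (3) with $\lambda=2^{q-1}$, whatever their steepness. Srivastava and Teng [14] use a parameter equivalent to $\lambda$ up to a factor two for a different problem, submodular maximization under a supermodular budget.

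Put
$$h(u)=u\ln(e^{1/u}-1),\qquad \kappa=\int_0^{1/\ln2}h(u)\,du\approx0.997 .$$
We prove the following.

- One deterministic polynomial time algorithm, which is not told $\lambda$, solves (2) with guarantee $\exp((\kappa+o(1))\ln^2\lambda)$ on $\lambda$-doubling cost functions (Theorems 1 and 2). The $o(1)$ refers to $\lambda\to\infty$ and does not depend on $n$ or $p$.
- Already for (1), a constant smaller than $\kappa$ requires exponentially many queries. For functions given by circuits, attaining it in polynomial time implies NP = RP (Theorem 4). Lower order terms of the exponent are not determined.
- Unless P = NP, a class of rational-valued cost functions closed under sums and substitutions admits a constant guarantee in polynomial time if and only if it satisfies (3) with a common $\lambda$ (Theorem 6).
- For cost functions with subadditive $f^{1/q}$, the best guarantee for $f^{1/q}$ with polynomially many queries, at fixed $q$, is $(1+o(1))q/\ln q$ as $q\to\infty$ (Theorems 3 and 5).

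The last class includes load balancing under norms whose $q$-th power is supermodular, for which Kesselheim, Molinaro and Singla [9] obtained $O(q)$ with an online algorithm. For explicitly given sums of powers of linear functions, Makarychev and Sviridenko [11] obtained order $q/\ln q$, with a smaller constant, by rounding a relaxation.

Our algorithm applies swaps and a stopping rule like those of [18] to an auxiliary function. This approach comes from work of Filmus and Ward [5] on submodular maximization, and the colouring of the solution comes from Buchbinder and Feldman [3]. The new ingredients are arcs on a cycle of colours and a recursion for their weights. The lower bounds hide an optimal set, as in [12, 17], and pass to circuits by the method of Dobzinski and Vondrák [4].

Section 2 contains the lemmas, Section 3 the algorithm and its guarantees, and Section 4 the lower bounds.

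We write $X+y$ for $X\cup\{y\}$ and $X-x$ for $X\setminus\{x\}$. For $x\in X$, put $d_x(X)=f(X)-f(X-x)$. Throughout, $X^*$ is an optimal base and $f^*=f(X^*)$.

## 2. Some Properties of Doubling Supermodular Set Functions

In this section $f$ is a cost function. The first lemma is standard.

**Lemma 1.** *Let $Z\subseteq I$.*

*(a) If $x\in Z\subseteq Y$, then $d_x(Z)\le d_x(Y)$.*

*(b) If $Z$ is the disjoint union of $Y_1,\dots,Y_k$, then $\sum_{x\in Z}d_x(Z)\ge\sum_j[f(Z)-f(Z\setminus Y_j)]$.*

*(c) If $Y\cap Z=\emptyset$, then $\sum_{y\in Y}d_y(Z+y)\le f(Z\cup Y)-f(Z)$.*

**Proof.** Part (a) is the supermodular inequality for $Z$ and $Y-x$. If the elements of $Y_j$ are deleted from $Z$ one by one, deleting $x$ saves at most $d_x(Z)$. This gives (b). If the elements of $Y$ are added one by one, adding $y$ costs at least $d_y(Z+y)$. This gives (c). □

Let $S^0$ be a base found by the matroid greedy algorithm, scanning the elements in nondecreasing order of $f(\{x\})$. Put $\tau=\max_{x\in S^0}f(\{x\})$.

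**Lemma 2.** *Every base has an element $x$ with $f(\{x\})\ge\tau$, so $f^*\ge\tau$. If $f$ is $\lambda$-doubling, then $f(S^0)\le(2\lambda)^{\lceil\log_2p\rceil}\tau$.*

**Proof.** The greedy base minimizes the largest weight of an element. Halving and (3) show by induction that a subset of $S^0$ with at most $2^k$ elements costs at most $(2\lambda)^k\tau$. □

A *coloured base* is a base $S$ with a colour from $\mathbb Z_N$ assigned to each of its elements. For $J\subseteq\mathbb Z_N$, let $S_J$ consist of the elements whose colour lies in $J$. For $0\le i\le N$ we use a random set $J_i$ of $i$ colours, drawn by one of two rules.

- *Arc rule:* $J_i=\{r+1,\dots,r+i\}$, with $r$ uniform in $\mathbb Z_N$.
- *Subset rule:* $J_i$ is a uniform $i$-element subset of $\mathbb Z_N$.

Under either rule, each colour lies in $J_i$ with probability $i/N$. Given a nonzero vector of weights $c\in\mathbb R_+^N$, define
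$$\Phi(S)=\sum_{i=1}^Nc_i\,\mathbb E f(S_{J_i}).$$
A *swap* replaces an element of $S$ by an element outside $S$, with any colour, so that the result is a base. We call $S$ *stable* if no swap decreases $\Phi$ by more than $\Phi(S)/(Np)$.

For the analysis, put $Z_i=S_{J_i}\setminus X^*$ and
$$v_i=\mathbb Ef(Z_i),\qquad g_i=\mathbb Ef(Z_i\cup X^*),\qquad D_i=\mathbb E\sum_{x\in Z_i}d_x(Z_i).$$
Note that $v_0\le f^*$ and $f(S)\le g_N$.

**Lemma 3.** *Under either rule, a stable coloured base satisfies*
$$\sum_{i=1}^Nc_i\Bigl(D_i-\frac iNg_i\Bigr)\le0.$$

**Proof.** By Brualdi's theorem [2], there is a bijection $\pi:S\setminus X^*\to X^*\setminus S$ such that each $S-x+\pi(x)$ is a base. Replace $x$ by $y=\pi(x)$, and give $y$ a uniformly random colour. By Lemma 1(a), for fixed $J$ the expected change of $f(S_J)$ is at most
$$-d_x(S_J)+\frac{|J|}N\,d_y(S_J+y),$$
where the first term is omitted if $x\notin S_J$.

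Sum over $x\in S\setminus X^*$. By Lemma 1(a), (c) and monotonicity, the sum is at most
$$-\sum_{x\in S_J\setminus X^*}d_x(S_J\setminus X^*)+\frac{|J|}N\bigl(f(S_J\cup X^*)-f(S_J)\bigr).$$
There are at most $p$ such elements $x$, so stability gives
$$-\frac{\Phi(S)}N\le-\sum_ic_iD_i+\sum_ic_i\frac iNg_i-\sum_ic_i\frac iN\,\mathbb Ef(S_{J_i}).$$
The last sum is at least $\Phi(S)/N$, and the lemma follows. □

We now choose the weights. Let $\lambda\ge2$ be an integer, let $N=\lambda^2$, and let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^N$. For $1\le i\le\lambda/2$, put
$$R_i=4\lambda,\qquad C_i=2\lambda\mathbf 1_i.$$
For $\lambda/2<i\le N$, put
$$R_i=\lambda\Bigl(R_{i-j}+\frac jNR_j+1\Bigr),\qquad C_i=\lambda\Bigl(C_{i-j}+\frac jNC_j+\mathbf 1_j\Bigr),\tag{4}$$
where $j\in\{1,\dots,i-1\}$ minimizes the first expression. Write $R(\lambda)=R_N$. These quantities depend only on $\lambda$.

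**Lemma 4.** *Let $f$ be $\lambda$-doubling, use the arc rule, and define $\Delta\in\mathbb R^N$ by $\Delta_i=v_i-f^*-\frac iNg_i$. Then every coloured base satisfies*
$$g_i\le R_if^*+C_i\cdot\Delta\qquad(1\le i\le N).$$

**Proof.** If $i\le\lambda/2$, then $\lambda i/N\le1/2$, and (3) gives
$$g_i\le\lambda(f^*+v_i)\le2\lambda f^*+\lambda\Delta_i+\tfrac12g_i.$$
This is the claim for such $i$.

For larger $i$, take $j$ as in (4). A uniform arc of length $i$ is the union of two arcs of lengths $i-j$ and $j$, each uniformly distributed. Apply (3), placing $X^*$ with the first arc:
$$g_i\le\lambda(g_{i-j}+v_j)=\lambda\Bigl(g_{i-j}+\frac jNg_j+f^*+\Delta_j\Bigr).$$
Induction on $i$ and (4) finish the proof. □

**Lemma 5.** *We have $\kappa\ge1/(2\ln2)$, and $\ln R(\lambda)\le(\kappa+o(1))\ln^2\lambda$ as $\lambda\to\infty$.*

**Proof.** Since $h(u)=1+u\ln(1-e^{-1/u})$, the function $h$ decreases strictly from $h(0+)=1$ to $h(1/\ln2)=0$. It is concave, being the perspective of the concave function $\ln(e^z-1)$. Comparison with the chord gives the first claim.

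Let $\varphi$ be the inverse of $h$ on $[0,1]$, extended by zero to $[0,2]$. It is continuous, and $\int_0^2\varphi=\kappa$. Fix $\eta>0$ and put
$$\psi(t)=\varphi(t)+\eta,\qquad \sigma(t)=e^{-1/\psi(t)}+e^{-(1-t)/\psi(t)},\qquad s(t)=\frac{e^{-1/\psi(t)}}{\sigma(t)}.$$
For $t<1$, the expression defining $\sigma$ increases strictly with $\psi$ and equals $1$ at $\psi=\varphi(t)$. For $t\ge1$, its second term is at least $1$. So $\sigma>1$ on $[0,2]$. By compactness there is $\delta>0$ such that, on $[0,2]$,
$$\delta\le s\le1-\delta,\qquad \psi\ln\frac1s\ge1+\delta,\qquad \psi\ln\frac1{1-s}\ge1-t+\delta.\tag{5}$$

Put
$$L=\ln\lambda,\qquad t_i=\frac{\ln(N/i)}L\in[0,2],\qquad B_i=4\lambda\exp\Bigl(L^2\int_{t_i}^2\psi\Bigr).$$
We show by induction that $R_i\le B_i$ for all $i$, once $\lambda$ is large. This is clear for $i\le\lambda/2$.

Let $i>\lambda/2$, $t=t_i$ and $j=\lfloor(1-s(t))i\rfloor$. Then $0<j<i$ and, uniformly in $i$,
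$$t_{i-j}-t=\frac{-\ln s(t)+o(1)}L,\qquad t_j-t=\frac{-\ln(1-s(t))+o(1)}L.$$
Uniform continuity of $\psi$ and (5) give
$$B_{i-j}\le\lambda^{-1-\delta+o(1)}B_i,\qquad B_j\le\lambda^{-1+t-\delta+o(1)}B_i.$$
Since $j/N\le\lambda^{-t}$ and $\lambda\le B_i/4$, the minimization in (4) yields
$$R_i\le2\lambda^{-\delta+o(1)}B_i+\lambda\le B_i.$$
Thus $\ln R(\lambda)\le(\kappa+2\eta)L^2+\ln(4\lambda)$ for large $\lambda$, and $\eta$ was arbitrary. □

## 3. Approximation Algorithm and its Performance Guarantee

Swaps guided by $f$ itself give no constant guarantee under (3). Let $I$ be the disjoint union of two $p$-element sets $A$ and $B$, and put
$$f(X)=a+pb+ab,\qquad a=|X\cap A|,\quad b=|X\cap B|.$$
This cost function is $2$-doubling, because $a+pb\le f\le2(a+pb)$. No swap improves $f(B)=p^2$, although $f(A)=p$.

We therefore use $\Phi$. The algorithm takes $N$, a rule for $J_i$ and the weights $c$.

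**Step i:** Let $S=S^0$, coloured arbitrarily.

**Step ii:** Among the coloured bases obtained from $S$ by one swap, find $S'$ with the least value of $\Phi$. Compute the expectations exactly, by enumeration.

**Step iii:** If $S'$ exists and $\Phi(S')<\bigl(1-\frac1{Np}\bigr)\Phi(S)$, set $S=S'$ and go to Step ii. Otherwise return $\bar X=S$.

**Theorem 1.** *Let $f$ be a $\lambda$-doubling cost function, with $\lambda\ge2$ an integer. With $N=\lambda^2$, the arc rule and $c=C_N$, the algorithm returns a base satisfying*
$$f(\bar X)\le R(\lambda)f^*\le\exp\bigl((\kappa+o(1))\ln^2\lambda\bigr)f^*.$$

**Proof.** Since $\Phi$ decreases strictly, the algorithm stops, and its output is stable. Lemma 1(b) with a single part gives $D_i\ge v_i-f(\emptyset)\ge v_i-f^*$. Hence $c\cdot\Delta\le0$ by Lemma 3. Lemma 4 gives $f(\bar X)\le g_N\le R(\lambda)f^*$, and Lemma 5 bounds $R(\lambda)$. □

**Theorem 2.** *On a $\lambda$-doubling cost function, under either rule and for any weights, the algorithm performs at most*
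$$Np\bigl(\ln N+\lceil\log_2p\rceil\ln(2\lambda)\bigr)\tag{6}$$
*swaps. Moreover, there is a deterministic algorithm for (2) that is not given $\lambda$ and uses $n^{O(1)}$ oracle calls and arithmetic operations. On $\lambda$-doubling cost functions it has a finite guarantee depending only on $\lambda$, which is at most $\exp((\kappa+o(1))\ln^2\lambda)$.*

**Proof.** By Lemma 2, every coloured base has $\Phi\ge(\tau/N)\sum_ic_i$, while initially $\Phi\le(2\lambda)^{\lceil\log_2p\rceil}\tau\sum_ic_i$. If $\tau=0$, no swap is performed. Otherwise each swap multiplies $\Phi$ by less than $e^{-1/(Np)}$, which proves (6).

For the second claim, run the algorithm of Theorem 1 with parameter $\mu=2,4,8,\dots$, ending with the first $\mu\ge p^2$. Interrupt a run if it exceeds the bound (6) for $\mu$. Return the cheapest of $S^0$ and the bases obtained.

Each $N=\mu^2$ is polynomial in $p$, and one evaluation of $\Phi$ takes at most $N^2$ queries. The numbers in (4) have $O(N\log N)$ bits. So the total work is polynomial in $n$.

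If $\lambda\le p^2$, the least power of two $\mu\ge\max(2,\lambda)$ is tried. Its run is not interrupted and has guarantee $R(\mu)$, with $\mu\le2\lambda$. If $\lambda>p^2$, Lemma 2 gives
$$f(S^0)\le(2\lambda)^{1+\frac12\log_2\lambda}f^*.$$
This suffices because $\kappa\ge1/(2\ln2)$. □

The same search gives a second bound when $f$ is a power of a subadditive function.

**Theorem 3.** *Let $q\ge2$, and let $f$ be a cost function with*
$$f(X\cup Y)^{1/q}\le f(X)^{1/q}+f(Y)^{1/q}\qquad(X,Y\subseteq I).\tag{7}$$
*With $N=\lceil q/\ln q\rceil$, the subset rule and $c_i=2^{-i}/i$, the algorithm takes $2^{O(q/\ln q)}n^{O(1)}$ steps, and*
$$f(\bar X)^{1/q}\le(N2^N)^{1/q}\Bigl(1+\frac q{\ln(N/2)}\Bigr)(f^*)^{1/q}.$$
*The factor is $(1+o(1))q/\ln q$ as $q\to\infty$.*

**Proof.** Condition (7) implies (3) with $\lambda=2^{q-1}$, so the running time follows from (6).

We have $N\ge3$. Put $\beta=N/2$, $\xi=\beta^{-1/(q-1)}$ and $\alpha=(1-\xi)^{1-q}$. Convexity gives $(a+b)^q\le\alpha a^q+\beta b^q$ for $a,b\ge0$. By (7),
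$$g_i\le w_i:=\alpha f^*+\beta v_i.$$

Apply Lemma 1(b) to the partition of $Z_i$ by colour. Deleting a uniform colour from $J_i$ leaves a set distributed as $J_{i-1}$, so $D_i\ge i(v_i-v_{i-1})$. Multiplying the inequality of Lemma 3 by $\beta$, we get
$$\sum_{i=1}^N2^{-i}\Bigl(\frac{w_i}2-w_{i-1}\Bigr)\le0.$$
The sum telescopes to give $w_N\le2^Nw_0$. Since $\alpha,\beta\ge1$,
$$f(\bar X)\le w_N\le2^N(\alpha+\beta)f^*\le N2^N\alpha f^*.$$
Finally, $1/(1-e^{-z})\le1+1/z$ for $z>0$, so $\alpha^{1/q}\le1+q/\ln\beta$. □

## 4. Tightness of the Performance Guarantee

All lower bounds concern problem (1). In this section $x$ and $y$ are real variables.

Call a smooth function $V$ on $[0,\infty)$ a *profile of order $r$* if, with $G=V+V'$,
$$V(0)=0,\quad V'(0)=1,\quad V''\ge0,\quad G''\ge0,\quad yV'\le rV,\quad yG'\le rG.$$
For $0\le x\le1$ and $y\ge0$, put
$$K(x,y)=V(y)+xV'(y)=(1-x)V(y)+xG(y).$$

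**Lemma 6.** *Let $V$ be a profile of order $r$, and let $r'>r$. Let $\Psi:\mathbb R_+^2\to\mathbb R_+$ be nondecreasing and positively homogeneous of degree one. Suppose that, for all nonnegative arguments with $x+x'\le1$,*
$$K(x+x',y+y')\le\Psi\bigl(K(x,y),K(x',y')\bigr),\qquad (y+y')^{r'}\le\Psi\bigl(y^{r'},(y')^{r'}\bigr).\tag{8}$$
*Fix $0<\rho<V(1)$. Suppose a randomized algorithm attains ratio $\rho$ with probability at least $1/2$ on every cost function satisfying $f(X\cup Y)\le\Psi(f(X),f(Y))$. Then it makes $e^{\Omega(n)}$ queries for infinitely many $n$.*

**Proof.** Choose a rational $\varepsilon\in(0,1)$ with $\rho K(1-\varepsilon,\varepsilon)<V(1)$. This is possible since $K(1,0)=1$. For a $p$-element set $T$ and $X\subseteq I$, put
$$a=\frac{|X\cap T|}p,\quad b=\frac{|X\setminus T|}p,\quad s=a+b,\quad x=\max(a-\varepsilon,0),\quad y=s-x.$$
With $s_0=r'/(r'-r)>1$, define
$$k_T(X)=K(x,y),\qquad W(X)=s\,(s/s_0)^{r'-1},\qquad f_T=\max(k_T,W).$$
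Convexity of $V$ gives $s\le k_T(X)\le V(s)$.

*The function $f_T$ is a cost function.* On both sides of $a=\varepsilon$,
$$\partial_ak_T=V'(y),\qquad \partial_bk_T=V'(y)+xV''(y)=(1-x)V'(y)+xG'(y).$$
These derivatives are continuous, nonnegative and nondecreasing in $x$ and $y$. In turn, $x$ and $y$ are nondecreasing in $a$ and $b$. Hence $k_T$ is a cost function. So is $W$, an increasing convex function of $|X|$.

For $s\le s_0$ we have $W\le s\le k_T$. For $s\ge s_0$, both partial derivatives of $\ln k_T$ are at most
$$\frac ry\le\frac r{s-1}\le\frac{r'}s,$$
so $W/k_T$ is nondecreasing there. Consequently, once $W-k_T$ is positive, it does not decrease as the set grows.

We now use a standard argument for a maximum of two functions (cf. [10]). The supermodular inequality for $f_T$ is clear when the same function attains the maximum at $X$ and at $Y$. Otherwise we may assume $W(X)>k_T(X)$ and $f_T(Y)=k_T(Y)$. Then
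$$\begin{aligned}f_T(X)+f_T(Y)&=(W-k_T)(X)+k_T(X)+k_T(Y)\\&\le(W-k_T)(X\cup Y)+k_T(X\cup Y)+k_T(X\cap Y)\\&\le f_T(X\cup Y)+f_T(X\cap Y).\end{aligned}$$

*The growth condition holds.* For disjoint $X$ and $Y$, the quantity $s$ is additive and $x(X\cup Y)\ge x(X)+x(Y)$. At fixed $s$, the derivative of $K(x,s-x)$ in $x$ is $-xV''(s-x)\le0$. Hence
$$k_T(X\cup Y)\le K\bigl(x(X)+x(Y),\,y(X)+y(Y)\bigr).$$
By (8), both $k_T$ and $W$ satisfy the growth condition on disjoint sets. By monotonicity, their maximum satisfies it on all pairs of sets.

*The set $T$ is hidden.* Since $V(s)\le V(1)s^r$ for $s\ge1$, there is a constant $s_1>1$ such that $W\ge V(s)$ whenever $s\ge s_1$. Call $X$ *revealing* if
$$|X|<s_1p\quad\text{and}\quad|X\cap T|>\varepsilon p.$$
On every other set, $f_T$ equals $f_0=\max(V(s),W)$, which does not depend on $T$. A feasible set that is not revealing costs $V(1)$, whereas $f_T(T)=K(1-\varepsilon,\varepsilon)$. So every solution of ratio $\rho$ is revealing.

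Fix an integer $m\ge2s_1/\varepsilon$ and let $n=mp$. Split $I$ into $p$ blocks of size $m$, and form $T$ by choosing one uniform element from each block independently. By Hoeffding's inequality, a fixed set is revealing with probability at most $e^{-\varepsilon^2p/2}$.

Fix the random bits of an algorithm limited to $Q$ queries, and run it on $f_0$. Except with probability $(Q+1)e^{-\varepsilon^2p/2}$, neither its queries nor its output are revealing. In that case it behaves identically on $f_T$ and fails. Averaging over the random bits gives $Q+1\ge\frac12e^{\varepsilon^2p/2}$. □

**Theorem 4.** *For every sufficiently large fixed $\lambda$ there is a number*
$$\rho(\lambda)\ge\exp\bigl(\kappa\ln^2\lambda-O(\ln\lambda\,\ln\ln\lambda)\bigr)$$
*with the following properties on $\lambda$-doubling cost functions.*

*(a) Attaining ratio $\rho(\lambda)$ with probability at least $1/2$ requires $e^{\Omega(n)}$ value queries.*

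*(b) If the function is given by a circuit, no randomized polynomial time algorithm does so unless NP = RP.*

**Proof.** Put $\Lambda=\lambda/2$ and $d=\lfloor\log_2\Lambda\rfloor$. Define positive integers $b_k$ and a polynomial $V$ by
$$b_0=1,\qquad b_k=b_{k-1}\bigl\lfloor(\Lambda^{1/k}-1)^k\bigr\rfloor\quad(1\le k\le d),\qquad V(y)=\sum_{k=0}^d\frac{b_ky^{k+1}}{(k+1)!}.$$
Its coefficients are nonnegative, so $V$ is a profile of order $d+1$. Take $r'=d+2$ and $\Psi(a,b)=\lambda(a+b)$. The second inequality in (8) holds because $2^{d+1}\le\lambda$. Similarly, $2^d\le\Lambda$ gives
$$V(y+y')\le\Lambda\bigl(V(y)+V(y')\bigr).\tag{9}$$

For $1\le k\le d$, either $y\ge\Lambda^{-1/k}(y+y')$ or $y'\ge(1-\Lambda^{-1/k})(y+y')$. Since $b_k\le\Lambda(1-\Lambda^{-1/k})^kb_{k-1}$, in both cases
$$b_k(y+y')^k\le\Lambda b_ky^k+\Lambda b_{k-1}(y')^k.$$
Divide by $k!$, sum over $k$ and include the constant term of $V'$. This gives
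$$V'(y+y')\le\Lambda\bigl(V'(y)+V(y')\bigr).\tag{10}$$
Add (9), $x$ times (10), and $x'$ times (10) with $y$ and $y'$ interchanged. Since $x,x'\le1$,
$$K(x+x',y+y')\le2\Lambda\bigl(K(x,y)+K(x',y')\bigr).$$
So Lemma 6 applies with $\rho(\lambda)=b_d/(d+1)!<V(1)$.

Write $\ell=\ln\Lambda$. Each floor loses at most a factor two, and $h$ is monotone and bounded. Therefore
$$\ln b_d\ge\ell\sum_{k=1}^dh(k/\ell)-d\ln2=\kappa\ell^2-O(\ell).$$
Also $\ln(d+1)!=O(\ell\ln\ell)$. This proves (a).

For (b) we use two known results.

- A randomized polynomial time algorithm that finds the satisfying assignment of every uniquely satisfiable formula implies NP = RP [16].
- Given $X\subseteq\mathbb F_p^2$, one can list, in time polynomial in $p$, all polynomials of degree less than $\nu$ whose graphs meet $X$ in more than $\sqrt{\nu|X|}$ points [6].

Take a uniquely satisfiable formula with $\nu$ variables. With $\varepsilon$ and $s_1$ from Lemma 6, choose a prime $p>s_1\nu/\varepsilon^2$ of size $O(\nu)$. Let $I=\mathbb F_p^2$, and let $T$ be the graph of the polynomial whose coefficients are the bits of the satisfying assignment.

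We can evaluate $f_T(X)$ from the formula alone. If $|X|<s_1p$, then $\varepsilon p>\sqrt{\nu|X|}$. So we can list the polynomials meeting $X$ in more than $\varepsilon p$ points and test their coefficients in the formula. If one passes, $T$ is known. Otherwise, and also when $|X|\ge s_1p$, the value is $f_0(X)$.

All constants in the definition of $f_T$ are rational, so a circuit for $f_T$ can be built in polynomial time. A solution of ratio $\rho(\lambda)$ is revealing, and the same listing recovers the assignment from it. □

**Theorem 5.** *Fix a sufficiently large $q$. On cost functions satisfying (7), approximating $f^{1/q}$ within*
$$4^{-1/\ln q}\,\frac q{\ln q}-1$$
*with probability at least $1/2$ requires $e^{\Omega(n)}$ value queries.*

**Proof.** Put $\sigma=1/\ln q$ and $k=\sigma q$, and define $\gamma$ by $(4\gamma)^\sigma=q/\ln q$. Let
$$G(y)=(1+\gamma y)^k,\qquad V(y)=\int_0^ye^{-t}G(y-t)\,dt.$$
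Then $V+V'=G$, $V(0)=0$ and $V'(0)=1$. Moreover, $V''(0)=k\gamma-1\ge0$ and $(e^yV'')'=e^yG''\ge0$, so $V$ is convex.

For $0\le t\le y$, we have $G(y-t)\ge(1-t/y)^kG(y)$ and $e^{-t}\ge(1-t/y)^y$. Integration gives
$$V(y)\ge\frac y{y+k+1}\,G(y).\tag{11}$$
Equivalently, $yV'\le(k+1)V$. Since $yG'\le kG$, the function $V$ is a profile of order $k+1<q$.

Put $U=V^{1/q}$ and $H=G^{1/q}=(1+\gamma y)^\sigma$. We claim that $H\le1+U$. By (11),
$$H-U\le\frac Hq\ln\Bigl(1+\frac qy\Bigr).\tag{12}$$
We consider three ranges of $y$.

- Let $y\ge1/\gamma$. Then $H\le(2\gamma y)^\sigma$. Also $\ln(1+z)\le(2z)^\sigma/(e\sigma)$ for all $z>0$. For $z\ge1$ this follows from $\ln(2z)\le(2z)^\sigma/(e\sigma)$, and for $z\le1$ from $z\le z^\sigma$ and $e\sigma\le1$. So the right side of (12) is at most $(4\gamma q)^\sigma/(e\sigma q)=1$.
- Let $\gamma^{-2}\le y\le1/\gamma$. Then $H\le2$ and $\ln(1+q/y)=O(\ln^2q)$, so the right side of (12) is at most $1$ for large $q$.
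- Let $y\le\gamma^{-2}$. Then $H-1\le\gamma y\le\sqrt y\le y^{1/q}\le U$.

This proves the claim.

The ratio $U(y)/y$ is nonincreasing, so $U$ is subadditive. The function $H$ is concave with $H(0)=1$, so
$$H(y+y')\le H(y)+H(y')-1\le H(y)+U(y').$$
Therefore, coordinatewise,
$$\bigl(H(y+y'),H(y+y'),U(y+y')\bigr)\le\bigl(H(y),U(y),U(y)\bigr)+\bigl(U(y'),H(y'),U(y')\bigr).$$
Apply Minkowski's inequality for the $q$-norm with weights $x,x',1-x-x'$. It gives the first inequality in (8) for $\Psi(a,b)=(a^{1/q}+b^{1/q})^q$. The second holds with $r'=q$.

Lemma 6 now applies, and
$$V(1)^{1/q}\ge H(1)-1>\gamma^\sigma-1=4^{-\sigma}\frac q{\ln q}-1.\qquad\square$$

It remains to show that (3) is necessary. A *substitution* turns a function $f$ on $I$ into
$$X\mapsto f\Bigl(\bigcup_{j\in X}A_j\Bigr),\qquad X\subseteq\{1,\dots,m\},$$
where $A_1,\dots,A_m\subseteq I$ are pairwise disjoint and possibly empty. A class of cost functions is *closed* if it is preserved by substitutions and by sums on a common ground set. Examples are the functions of steepness at most $\theta$, the sums of $q$-th powers of nonnegative linear functions, and the functions satisfying (7).

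**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following holds for every closed class $\mathcal F$ of rational-valued cost functions. If some member of $\mathcal F$ is not $\lambda$-doubling, then approximating (1) on $\mathcal F$ within $c_0\lambda$ is NP-hard.*

*Hence, unless P = NP, problem (1) has a deterministic polynomial time algorithm with a constant guarantee on $\mathcal F$ if and only if all members of $\mathcal F$ are $\lambda$-doubling for a common $\lambda$. The same holds for (2).*

**Proof.** By [1, 13], there are constants $d_0$ and $\eta>0$ for which the following is NP-hard. Given $p$ and an $n$-vertex graph of maximum degree at most $d_0$, distinguish independence number at least $p$ from independence number at most $p-\eta n$.

Choose $f\in\mathcal F$ and disjoint sets $A,B$ such that
$$m_2:=f(A\cup B)>\lambda m_1,\qquad m_1:=f(A)+f(B).$$
For each ordered pair $(i,j)$ of adjacent vertices, substitute $A$ for $i$, $B$ for $j$, and $\emptyset$ for every other vertex. The sum of these functions lies in $\mathcal F$ and can be evaluated in polynomial time. An edge contributes $2m_2$ if both its ends are chosen, and at most $m_1$ otherwise.

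In the first case the optimum is at most $d_0nm_1/2$. A solution of ratio $c_0\lambda$, with $c_0=4\eta/d_0$, then spans fewer than $\eta n$ edges. In the second case every set of $p$ vertices spans at least $\eta n$ edges, because deleting one end of each spanned edge leaves an independent set. Counting the spanned edges distinguishes the two cases.

This proves the hardness, and with it the necessity of a common $\lambda$. Sufficiency is Theorem 2. □
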